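# Reordering in General Metric Spaces: A Buffer of Size $k^{1+\delta}$ Gives Competitive Ratio $\Theta(1/\delta)$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online algorithms for the reordering buffer problem that have a buffer of size $Ak$ and are compared with an optimal schedule for a buffer of size $k$. For every $A\ge 40$ we give a deterministic algorithm that is $O(1+\log k/\log A)$-competitive in every metric space. The guarantee depends neither on the number of points nor on the aspect ratio, and the metric need not be known in advance.

We also prove a lower bound of $\Omega(\min\{\log k/\log A,\ (\log k)^{1/5}\})$ for every $A\ge2$. It holds for randomized algorithms against an oblivious adversary, on a metric space with at most $k$ points.

For large $k$ the two bounds match whenever $2^{(\log k)^{4/5}}\le A\le k$. In particular, for fixed $\delta\in(0,1]$, the best ratio that a buffer of size $k^{1+\delta}$ guarantees on all metric spaces is $\Theta(1/\delta)$.

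**Keywords:** online algorithms, reordering buffers, resource augmentation, lower bounds

## 1. INTRODUCTION

An instance of the reordering buffer problem consists of a metric space $(V,d)$, a starting point for a server, and a sequence of requests, each located at a point. A schedule with buffer size $k$ repeatedly picks one of the first $k$ unserved requests and moves the server there. Its cost is the distance traveled. The server may be a disk head, the state of a graphics pipeline, or the color loaded in a paint shop. An online algorithm sees a request only when it enters the buffer.

Englert, Räcke, and Westermann [8] gave the first polylogarithmic competitive ratio for general metric spaces. Their algorithm embeds the metric into a random tree. It therefore has to know the metric beforehand, and its guarantee depends on the number of points. They asked whether these two restrictions can be lifted.

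On uniform metrics, the disadvantage of being online can be bought off with memory: a buffer four times as large gives a constant ratio [9]. This paper determines the corresponding price in general metric spaces. A polynomially larger buffer gives a constant ratio on every metric, known or not, and a subpolynomial increase does not.

Throughout, OPT is the optimal cost with buffer size $k$, and the online algorithm has buffer size $K=Ak$. It is *$c$-competitive* if its expected cost is at most $c\cdot\mathrm{OPT}$ plus a term independent of the request sequence. We do not restrict running time. Logarithms are to base 2.

### 1.1 Related Work

Räcke, Sohler, and Westermann [15] introduced the problem for uniform metrics. For these metrics and $K=k$, Adamaszek et al. [1] proved a deterministic upper bound of $O(\sqrt{\log k})$. They also proved lower bounds of $\Omega(\sqrt{\log k/\log\log k})$ for deterministic and $\Omega(\log\log k)$ for randomized algorithms. Avigdor-Elgrabli and Rabani [2] matched the latter. Both lower bounds disappear when $K=4k$, by the result of Englert and Westermann [9] quoted above.

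For $n$ equidistant points on a line, Gamzu and Segev [10] obtained the ratio $O(\log n)$. For general $n$-point metrics, Englert and Räcke [7] improved the $O(\log^2k\log n)$ bound of [8] to $O(\log k\log n)$. Kohler and Räcke [14] gave a deterministic algorithm with ratio $O(\log\Delta+\min\{\log n,\log k\})$, where $\Delta$ is the aspect ratio.

Barman, Chawla, and Umboh [5] studied larger buffers offline. With $K=4k+1$ they obtain a 9-approximation on trees and an $O(\log n)$-approximation in general. They and Bienkowski et al. [6] also showed that shrinking the buffer by a constant factor can raise the optimal cost by a factor of $\Omega(k)$. So comparing the two optima does not turn our upper bound into a useful one for $K=k$.

### 1.2 Our Results

Section 2 describes the algorithm, and Section 3 proves its guarantee.

**Theorem 1.** *For $A\ge 40$ there is a deterministic online algorithm with buffer size $Ak$ whose cost in every metric space is at most $O(1+\log k/\log A)\cdot\mathrm{OPT}$. It uses only distances among the starting point and the requests seen so far.*

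The algorithm builds on three known ideas. Waiting requests pay toward their own service, as in [8]. The input is cut into blocks with one reference point each, as in [5]. Batches are chosen by a prize-collecting problem, as in the work of Azar and Touitou [4, 16] on problems with delay. Independence of the metric comes from a further rule, which handles requests that the server is leaving behind. Its analysis sums the detours of a path over all scales, in the spirit of Jones's traveling salesman theorem [12].

Section 4 proves the lower bound.

**Theorem 2.** *For all $k\ge2$ and $A\ge2$ there is a metric space with at most $k$ points on which every randomized online algorithm with buffer size $Ak$ has competitive ratio*
$$\Omega\big(\min\{\log k/\log A,\ (\log k)^{1/5}\}\big)$$
*against an oblivious adversary. This holds even if the algorithm knows the metric.*

The construction starts from the recursive branching of the diamond graphs of Imase and Waxman [11]. It eliminates options in random order, as in the lower bound for online matching [13]. Nested time scales, on which slow requests can be served along with fast ones, appear in the lower bound for set cover with delay [3]. The new ingredient is a geometry in which no short walk can clear leftover requests from many time scales at once.

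**Corollary 3.** *For large $k$ and $2^{(\log k)^{4/5}}\le A\le k$, the best ratio achievable on all metric spaces is $\Theta(\log k/\log A)$, for deterministic and for randomized algorithms. A ratio independent of $k$ and of the metric is achievable if and only if $K\ge k^{1+\Omega(1)}$.*

## 2. THE ALGORITHM

Let $b=K/(20k)\ge2$. Join every two points of $V$ by a segment whose length is their distance. This preserves the distances in $V$. We let the server move in the enlarged space. The real server goes directly from request to request, which costs no more.

**The anchor.** Cut the input into blocks of $3k$ requests, and let $T$ be the number of complete blocks. Let $a_0$ be the starting point. Let $a_t$ be a request of block $t$ that minimizes the radius of a ball around it containing $2k$ requests of that block.

During the time interval $[t-1,t]$, the *anchor* $a(\cdot)$ moves along the segment from $a_{t-1}$ to $a_t$. We write $a$ for its current position. Block $t$ is read at time $t-1$, but we say that it *arrives* at time $t$. A request is *pending* from its arrival until it is served.

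The server follows the anchor and leaves it only for round trips, which take no time. A pending request located at the anchor is served at once. For a pending request $r$, let $\mu(r)>0$ be its smallest distance from the anchor since it arrived.

Let $\operatorname{st}(X)$ be half the length of a shortest round trip from $a$ through a set $X$ of requests. It is at most the length of any connected network containing $X$ and $a$. Also $\operatorname{st}(X\cup\{r\})\le\operatorname{st}(X)+d(r,a)$.

Requests are served by three rules.

- **Pool Rule.** For each integer $g$ let $\tau_g=K^g$. Time 0 is a *$g$-tick*. The next $g$-tick occurs when the anchor reaches distance $\tau_g$ from its position at the previous one.

  A pending request $r$ joins *pool $g$* when $d(r,a)=3\mu(r)$ and $K\tau_g\le\mu(r)<K^2\tau_g$. It stays there until some rule serves it, and it may belong to several pools.

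  A *$g$-period* starts when a request joins pool $g$ while no $g$-period is running. At the $n$-th $g$-tick after its start, test whether $\operatorname{st}(\text{pool }g)\le4n\tau_g$. If so, serve the pool and end the period. Requests that join at the instant of a tick do so before the test.

- **Clock Rule.** A virtual clock starts at 0, and each request is stamped with its value on arrival. After a block arrives, the clock runs for as long as at least $16bk$ requests are pending. The anchor stands still meanwhile.

  For integers $i$ and $j\ge0$, *cohort* $(i,j)$ consists of the requests with stamp in $[jb^i,(j+1)b^i)$. When the clock reaches $(j+2)b^i$, the set $X$ of its pending members undergoes an *examination of class $i$*. The server serves a set $Y\subseteq X$ that minimizes
  $$\operatorname{st}(Y)+b^{i+1}|X\setminus Y|.$$
  Each request in $X\setminus Y$ *survives* and incurs the *penalty* $b^{i+1}$. All examinations due at one clock value are held before the clock stops.

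- **Final Rule.** When no complete block is left, serve all remaining requests by a shortest round trip.

A request meets its examination of class $i$ at a clock age in $(b^i,2b^i]$, so it passes through the classes in increasing order. An examination serves nothing if $Kb^{i+1}$ is less than the distance from $a$ to the nearest pending request. Hence only finitely many examinations matter. On the other hand,
$$\text{no request with } d(r,a)<b^{i+1} \text{ survives an examination of class } i, \tag{1}$$
so the clock always stops. The algorithm never holds more than $16bk+3k\le K$ requests.

## 3. GENERAL METRIC ANALYSIS

The Final Rule costs at most $2\,\mathrm{OPT}$, because the optimal path contains $a_T$ and all requests. So assume $T\ge1$. For the analysis, let the anchor rest at $a_{T+1}=a_T$ during $[T,T+1]$. Let $L$ be the length of the anchor's path.

**Observation 4.** *The requests can be partitioned into sets $J_1,\dots,J_{T+1}$ of size at most $K$ with the following properties.*

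- *For $t\le T$, the union $J_1\cup\dots\cup J_t$ consists of all but $k$ of the requests in the first $t$ blocks.*
- *Each $J_t\cup\{a_t\}$ lies in a connected network $N_t$ of length $c_t$, and both $C=\sum_t c_t$ and $L$ are at most $4\,\mathrm{OPT}$.*

*Proof.* Let $J_1$ be the first $2k$ requests served by an optimal schedule, let $J_2,\dots,J_T$ be the following groups of $3k$, and let $J_{T+1}$ be the rest. The $p$-th request served has input index less than $p+k$, which gives the first property. In particular, $J_t$ contains at least $2k$ requests of block $t$.

Let $w_t$ be the length of the part of the optimal path that serves $J_t$, including the move to its first request. For $t\le T$, the ball defining $a_t$ has radius at most $w_t$ and contains a request of $J_t$. Joining $a_t$ to that part of the path gives $N_t$, with $c_t\le 2w_t$. Let $N_{T+1}$ be the last part of the path together with $N_T$. Then $C\le4\,\mathrm{OPT}$. Consecutive networks intersect and $a_0\in N_1$, so $L\le2\sum_{t\le T}c_t\le4\,\mathrm{OPT}$. ∎

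**Observation 5.** *A $g$-period has at most $2K^3$ ticks, and every member of pool $g$ is within distance $3K^3\tau_g$ of the anchor. Every pending request satisfies*
$$d(r,a)\le K^3\mu(r). \tag{2}$$

*Proof.* Consider the $n$-th tick of a period. The ticks of the period so far, together with the preceding tick, form a polygon of length $n\tau_g$. Every member of the pool is within $(3K^2+1)\tau_g$ of this polygon. Thus $\operatorname{st}(\text{pool }g)\le(n+3K^3+K)\tau_g$, and the test succeeds by the time $n=2K^3$. This also gives the distance bound.

If $d(r,a)>3\mu(r)$, then the distance has passed through $3\mu(r)$ since the minimum was attained. So $r$ is in a pool $g$ with $K\tau_g\le\mu(r)$, and (2) follows. ∎

Let $B$ be the sum of $n\tau_g$ over all $g$ and all $g$-periods, finished or not, where $n$ is the number of ticks of the period. The Pool Rule costs at most $8B$. The next two lemmas bound the remaining quantities.

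**Lemma 6.** *The Clock Rule costs $O(\log K/\log b)\cdot(C+B)$.*

**Lemma 7.** $B=O(L+C)$.

Since $\log K/\log b=O(1+\log k/\log A)$, these lemmas and Observation 4 prove Theorem 1.

### 3.1 Cost of the Clock Rule

*Proof of Lemma 6.* Let $S$ be the sum of $\operatorname{st}(Y)$ over all examinations, so that the rule costs $2S$. Let $\Pi$ be the sum of all penalties, which is finite, and let $\theta$ be the final clock value.

If $i$ is the largest class that a request survives, then it waits for at most $2b^{i+1}$ units of clock time. At least $16bk$ requests wait whenever the clock runs. Hence $16bk\theta\le2\Pi$.

Call a request of $J_t$ *done* from time $t$ on. Let $\Pi'$ be the sum of $b^{i+1}$ over all pairs $(r,i)$ such that $r$ is examined in class $i$ before it is done. In that case $r$ has spent more than $b^i$ units of clock time without being done. Exactly $k$ arrived requests are not done whenever the clock runs. Summing a geometric series for each request gives
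$$\Pi'\le2bk\theta\le\Pi/4 .$$

We now exhibit a feasible solution for each examination. Let its class be $i$ and its set be $X$. A request $r\in X\cap J_t$ that is done has $\mu(r)\le d(r,a_t)\le c_t$. The *lifetime* of cohort $(i,j)$ consists of the moments when the clock is in $[jb^i,(j+2)b^i]$. Each moment lies in the lifetime of at most three cohorts of class $i$. If $X$ contains a done request of $J_t$, then block $t$ arrived in the lifetime of the cohort.

(i) *Requests that are not done.* Pay their penalties. Over all examinations this costs $\Pi'$.

(ii) *Done requests of $J_t$ with $c_t\ge Kb^{i+1}$.* Pay their penalties, at most $Kb^{i+1}$ for each $t$. Over all examinations this costs at most $6C$.

(iii) *Done requests of $J_t$ with $K^3c_t<b^i$.* Connect each one directly to the anchor, which by (2) costs less than $b^i$. Such a request survived class $i-1$. By (1) and (2), it was not yet done at that examination, so it contributed $b^i$ to $\Pi'$. Over all examinations this case costs at most $\Pi'$.

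(iv) *Done requests of $J_t$ with $b^i/K^3\le c_t<Kb^{i+1}$.* For each such $t$, take the network $N_t$ and connect one request $r\in X\cap J_t$ to the anchor. If $d(r,a)\le3c_t$, connect it directly.

Otherwise $d(r,a)>3\mu(r)$, so $r$ is in the pool $g$ with $K\tau_g\le\mu(r)<K^2\tau_g$. Observation 5 gives $c_t/K^3<\tau_g\le c_t/K$, and hence
$$b^i/K^6<\tau_g<b^{i+1}.$$
At some time $s$ in the running $g$-period, after the arrival of $r$, we had $d(r,a(s))=3\mu(r)\le3c_t$. Connect $r$ to $a(s)$, and then follow the later $g$-ticks to the current anchor. Apart from the segments between consecutive ticks, this costs at most $3c_t+3\tau_g\le6c_t$. Each segment between ticks is bought only once in this examination. Its ends are ticks of a $g$-period that lie in the lifetime of the cohort.

Each $t$ and each $g$ occurs in case (iv) for $O(\log K/\log b)$ classes. So this case costs $O(\log K/\log b)(C+B)$ over all examinations.

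Every examination is solved optimally, and therefore
$$S+\Pi\le2\Pi'+6C+O(\log K/\log b)(C+B).$$
As $2\Pi'\le\Pi$, the lemma follows. ∎

### 3.2 Cost of the Pool Rule

We cannot charge each pool to the whole path of the anchor, since arbitrarily many pools may be in use. Instead we charge pool $g$ to detours at scales close to $\tau_g$.

For a finite set $P$ of times $s_0<\dots<s_h$, define its *excess* by
$$\operatorname{ex}(P)=\sum_{l=1}^h d(a(s_{l-1}),a(s_l))-d(a(s_0),a(s_h)),\qquad \operatorname{ex}(\emptyset)=0 .$$
By the triangle inequality, adding a time never decreases the excess. If no time of $P$ lies in the interval spanned by $P'$, then $\operatorname{ex}(P\cup P')\ge\operatorname{ex}(P)+\operatorname{ex}(P')$. To see this, first add the two ends of $P'$ and then its other times.

For $\eta>0$ and a closed interval $I$, let
$$x_\eta(I)=\max_{P\subseteq I}\big(\operatorname{ex}(P)-\eta|P|\big).$$
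The maximum exists by compactness, as only sets with $|P|\le L/\eta$ matter. The function $F(\eta)=x_\eta([0,T+1])$ is non-increasing and takes values in $[0,L]$.

*Proof of Lemma 7.* Fix $g$, and put
$$\tau=\tau_g,\qquad \eta=\tau/2,\qquad \eta'=K^5\tau/2,\qquad F_g=F(\eta)-F(\eta').$$
These differences telescope, so $\sum_gF_g\le5L$. Fix a set attaining $F(\eta')$. Call its times *cuts*, and let $\gamma$ be their number. For every family $\mathcal I$ of disjoint closed intervals without cuts, the inequality for the excess gives
$$(\eta'-\eta)\gamma+\sum_{I\in\mathcal I}x_\eta(I)\le F_g. \tag{3}$$
Call an index $t$ *large* if $c_t>K^5\tau$, and *medium* if $\tau\le c_t\le K^5\tau$.

Consider a $g$-period with $n\ge1$ ticks. Its *members* are the requests that join the pool during it. A request is a member of at most one $g$-period. For a member $r$ we use the following notation:

- $s_r$ is the time at which it joins, and $\mu_r$ is the value of $\mu(r)$ then;
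- $u_r<s_r$ is a time, not before its arrival, with $d(r,a(u_r))=\mu_r$;
- $t_r$ is the index with $r\in J_{t_r}$.

Let $I$ be the smallest closed interval containing the period and all times $u_r$ and $t_r$. The period is *exceptional* if $I$ contains a cut or some $t_r$ is large. Otherwise it is *ordinary*.

*Exceptional periods.* A large index is responsible for at most $K$ periods. A cut in $I$ can lie in three places.

- It lies in the period. This happens for at most one period.
- It precedes the period. Then some member is pending just after the cut, and there are at most $K$ such requests.
- It follows the period. Then just before the cut some member has arrived and is not done, and there are at most $k$ such requests.

So a cut is responsible for at most $2K$ periods. By Observation 5 and (3), the exceptional $g$-periods contribute to $B$ at most
$$4K^4\tau\gamma+2K^4\tau\cdot\#\{t\text{ large}\}\le F_g+2K^4\tau\cdot\#\{t\text{ large}\}.$$
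Summed over $g$, this is at most $5L+C$.

*Ordinary periods.* Let $\nu$ be the number of $g$-ticks in $I$, and let
$$e=x_\eta(I)+\sum_{t\in I\text{ medium}}c_t .$$
We show in three steps that $\nu\tau\le80e$.

First, put $\bar e=\max\{e,\tau\}$. Every member satisfies $d(r,a(t_r))\le c_{t_r}\le\bar e$. If $t_r\le s_r$, this gives $\mu_r\le\bar e$. Otherwise the three times $u_r<s_r<t_r$ have excess at least
$$2\mu_r+(3\mu_r-\bar e)-(\mu_r+\bar e)=4\mu_r-2\bar e .$$
This excess is at most $e+3\eta$, so $\mu_r\le2\bar e$. Since $\mu_r\ge K\tau$ and $K\ge 40$, we must have $\bar e=e$. Thus, for every member,
$$K\tau\le\mu_r\le2e\qquad\text{and}\qquad d(r,a(t_r))\le e. \tag{4}$$
In particular $\tau\le e/20$.

Second, suppose $n\ge2$, so that the test failed at tick $n-1$. Take the polygon through the ticks in $I$. For each of the at most $K$ requests then in the pool, attach $N_{t_r}$ by a segment of length at most $2\tau$. The distinct networks with medium index have total length at most $e$, and each other one is shorter than $\tau$. Hence
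$$4(n-1)\tau\le\nu\tau+e+3K\tau\le\nu\tau+7e .$$
This is also true for $n=1$, and it gives $n\tau\le\nu\tau/4+2e$.

Third, the anchor positions during the period are within $(n+2)\tau$ of one another. By (4), both $a(u_r)$ and $a(t_r)$ are within $8e$ of $a(s_r)$. So the anchor positions at the two ends of $I$ are at distance at most $(n+2)\tau+16e$. Taking these two ends and the ticks in $I$ as the set $P$, we obtain
$$e\ge(\nu-1)\tau-(n+2)\tau-16e-(\nu+2)\tau/2\ \ge\ \nu\tau/4-19e .$$
Thus $\nu\tau\le80e$.

Among the intervals $I$ of the ordinary $g$-periods, choose a minimal subfamily with the same union. It splits into two families of disjoint intervals. By (3), the ordinary $g$-periods therefore contribute at most
$$160\Big(F_g+\sum_{t\text{ medium}}c_t\Big)$$
to $B$. An index is medium for at most six values of $g$, so the sum over $g$ is at most $160(5L+6C)$. ∎

## 4. LOWER BOUND

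The notation of this section is independent of the previous two. We prove the following statement.

**Proposition 8.** *For all integers $m\ge2$ and $A\ge1$ there is a metric space with at most $n_0=A^m2^{O(m^5)}$ points such that, for every $k\ge m^3n_0$, every randomized online algorithm with buffer size $Ak$ has competitive ratio at least $(m-272)/816$.*

Theorem 2 follows by rounding $A$ up and taking $m$ to be a small constant times $\min\{\log k/\log A,(\log k)^{1/5}\}$. If this minimum is below a constant, use instead the lower bound 1, obtained from long alternating batches of requests at two points.

The input runs on $m$ nested time scales, called levels. In each round the offline server follows one route, which serves requests of all levels at once. On every level the route takes one of many options, and the online algorithm learns which one only afterward. It is then left with requests that the offline server no longer holds. Its buffer eventually forces it to collect them, and the geometry makes it pay for each level separately.

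### 4.1 The Metric Space

Put $R=2^m$, $r_j=2^{m-j}$ and $\Lambda=16Am^2$. A *position* $u\in\{1,\dots,R-1\}$ has *level* $j$ if it is an odd multiple of $r_j$. A *type* is a tuple $\sigma=(S_1,\dots,S_m)$ of nonempty subsets of $[m]$.

We first assign a direction to each type. Let $E=32m^2$, and choose a sign $\varepsilon_{h,l}(S)$ for all $h\in[E]$, $l\in[m]$ and $S\subseteq[m]$. For $0\le i\le j\le m$ put
$$\chi_{h,i,j}(\sigma)=\prod_{i<l\le j}\varepsilon_{h,l}(S_l),\qquad \Psi_{i,j}(\sigma,\sigma')=\frac1E\sum_{h}\chi_{h,i,j}(\sigma)\chi_{h,i,j}(\sigma').$$
Then $|\Psi_{i,j}|\le1$ and $\Psi_{i,i}=1$. Also $\Psi_{i,l-1}(\sigma,\sigma')=\Psi_{i,l}(\sigma,\sigma')$ if $i<l$ and $S_l=S'_l$. We fix the signs so that
$$\Psi_{i,j}(\sigma,\sigma')\le1/2\quad\text{whenever } S_l\ne S'_l \text{ for some } i<l\le j. \tag{5}$$
For uniformly random signs, each of these at most $m^24^{m^2}$ conditions fails with probability at most $\exp(-E/8)$, by Hoeffding's inequality. So suitable signs exist.

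Let $p=2ER+1$. The direction $w(\sigma)\in\mathbb Z_p^D$ is the vector of all values $\chi_{h,i,j}(\sigma)$, where $D=O(m^4)$.

An *arc* is a triple $(S,z,c)$ with $z\in S\subseteq[m]$ and $1\le c\le(|S|-1)!\,(m-|S|)!$. We call $z$ its *option*. There are $m\cdot m!$ arcs.

A *route* consists of a vector $q\in[\Lambda]^m$, arcs $\alpha_j=(S_j,z_j,c_j)$ for $j\in[m]$, and an offset $x\in\mathbb Z_p^D$. Its type is $\sigma=(S_1,\dots,S_m)$. At a position $u$ of level $j$, the route passes through the vertex
$$(u,\ q,\ y,\ \alpha_1,\dots,\alpha_{j-1},\ z_j),\qquad\text{where } y=x+u\,w(\sigma).$$
Such a vertex is a *hub of level $j$*, and its *weight* is $r_j$. Different routes share a hub when these tuples coincide. On each level, the hubs of a route have total weight $R/2$.

Join consecutive hubs of each route by a unit edge labeled with that route, allowing parallel edges. Add a *depot*, joined to every hub by an edge of length $R$. We use the shortest path metric, and the server starts at the depot. The number of vertices is at most
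$$n_0=R\,(\Lambda\, m\, m!)^m\,p^D=A^m2^{O(m^5)} .$$

### 4.2 The Input Sequence

Let $H(S_{j+1},\dots,S_m)$ be the subgroup of $\mathbb Z_p^D$ generated by the differences $w(\sigma)-w(\sigma')$ of types that both end in $S_{j+1},\dots,S_m$. For $j=0$ it is trivial.

A *$j$-run* is started with given values $q_i$ and $\alpha_i$ for $i>j$, and with a coset $Q$ of $H(S_{j+1},\dots,S_m)$. For $j=0$ these data determine one route, and the run is a single *round* with that route.

For $j\ge1$, $q_j\in[\Lambda]$ and $z\in[m]$, let $U(q_j,z)$ be the set of all hubs $(u,q,y,\alpha_1,\dots,\alpha_{j-1},z)$ of level $j$ such that $q$ ends in $q_j,\dots,q_m$ and $y\in Q+u\,w(\sigma)$. Here $\sigma$ is any type ending in $S_{j+1},\dots,S_m$, and its choice does not matter. Within a run these sets are disjoint and have a common size $|U|\le n_0$. They do not depend on the options $z_i$ with $i>j$. Put
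$$M=\lfloor k/(m^3|U|)\rfloor\ge1 .$$

The run consists of $m!$ *sweeps*. A sweep has one *epoch* for each $q_j=1,\dots,\Lambda$, and an epoch has $m$ *phases*. For every pair $(q_j,S)$ the run keeps its own deck of cards, with one card for each element of $S$. A deck is refilled whenever it becomes empty. Every epoch starts with $S=[m]$, and each of its phases proceeds as follows.

1. Release $M$ requests at every hub of $U(q_j,z')$, for every $z'\in S$. They count as released in the first round of the phase.
2. Draw a uniformly random card $z$ from deck $(q_j,S)$, without replacement. If this is the $c$-th pass through the deck, let $\alpha_j=(S,z,c)$. The hubs in $U(q_j,z)$ are the *targets* of the phase.
3. For each coset $Q'\subseteq Q$ of $H(S,S_{j+1},\dots,S_m)$, in a fixed order, perform a $(j-1)$-run with $q_j$, $\alpha_j$ and $Q'$, using fresh randomness.
4. Remove $z$ from $S$.

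The input consists of an arbitrary number of independent $m$-runs, each with $Q$ equal to the subgroup itself. Let $T$ be the total number of rounds.

For fixed $q_j$, every set $S$ occurs in exactly $|S|!\,(m-|S|)!$ epochs of a run. This is clear for $S=[m]$. If it holds for all sets of size $s+1$, then each of their cards is drawn $s!\,(m-s-1)!$ times. A set of size $s$ has $m-s$ such supersets, so it holds for size $s$ as well.

Consequently, each pair $(q_j,\alpha_j)$ occurs in exactly one phase of the run. By induction, the rounds of a $j$-run use every combination of $q_1,\dots,q_j$, $\alpha_1,\dots,\alpha_j$ and $x\in Q$ exactly once. In particular $T$ is not random, and the routes of a phase pass through each of its targets exactly once. The targets of all phases, counted once per phase, have total weight $mRT/2$.

**Observation 9.** $\mathrm{OPT}\le3RT$.

*Proof.* In each round, go from the depot along the route of the round and back. Every hub requested in an epoch is a target in the same or a later phase of that epoch. So on each level only requests of the current epoch are unserved, and there are at most $m^2M|U|\le k/m$ of them. A buffer of size $k$ therefore suffices. ∎

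### 4.3 The Online Cost

In a given round, a hub of level $j$ is *current* if it lies in one of the sets $U(q_j,z)$ of the ongoing $j$-run. A current hub is *stale* if the ongoing phase of level $j$ released no requests there. This means that the hub's $q_j$ is not that of the ongoing epoch, or that its option is no longer in $S$.

**Lemma 10.** *Fix a round. The distinct current hubs visited by a walk of length $\ell$ have total weight at most $2m(\ell+R)$. The stale ones among them have total weight at most $9(\ell+R)$.*

We prove the lemma in Section 4.4. The essential point is that the second bound has no factor $m$.

*Proof of Proposition 8.* Fix a deterministic online algorithm, and let $\ell$ be its cost. Replace each move by a shortest path, and assign it to the latest round from which the algorithm has seen a request. This gives one walk per round, possibly a single vertex. The walks up to any round depend only on the requests released up to that round. After these walks, at most $Ak$ of those requests are unserved.

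Call a target of a phase

- *hit* if it is visited during that phase,
- *late* if it is not hit but is visited later in the same sweep, and
- *abandoned* otherwise.

An abandoned target holds $M$ unserved requests at the end of its sweep. So at most $Ak/M\le2Am^3|U|$ of the $\Lambda m|U|$ targets of a sweep are abandoned. This is one eighth of them.

Call a phase *open* if its deck holds at least $m/4$ cards just before the draw. At least half of the phases of a run have $|S|\ge m/2$. In at least half of those, the deck is at least half full. So at least a quarter of the phases of every run are open. It follows that the targets of open phases that are hit or late have total weight at least $mRT/16$.

A late target is stale in the round in which it is visited. Since a hub is a target at most once per sweep, Lemma 10 bounds the weight of the late targets by $9(\ell+RT)$.

Now consider an open phase, and condition on all earlier draws and on the draws in its nested runs. The requests released up to the end of the phase do not depend on its card $z$. The algorithm's walk during the phase is therefore fixed, while $z$ is uniform among at least $m/4$ values. So the expected weight of the hit targets is at most $4/m$ times the weight of the current hubs of this level that are visited during the phase. Summing over the open phases and using Lemma 10 gives at most $8(\mathbb E[\ell]+RT)$.

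Altogether $mRT/16\le17(\mathbb E[\ell]+RT)$, that is,
$$\mathbb E[\ell]\ge(m/272-1)\,RT .$$
Averaging over its random bits gives the same bound for a randomized algorithm. Since $\mathrm{OPT}\le3RT$ for every input and $T$ can be arbitrarily large, the proposition follows. ∎

### 4.4 Properties of the Metric Space

*Proof of Lemma 10.* Cut the walk into at most $1+\ell/R$ parts of length at most $R$, and trim each part so that it starts and ends at a hub. A trimmed part cannot pass through the depot. So it suffices to consider a walk $W$ of at most $R$ unit steps, and to prove the bounds $2mR$ and $9R$. The vector $q$ is constant along $W$.

Let $\sigma^*=(S_1^*,\dots,S_m^*)$ be the type of the round's route. Let $H_j=H(S^*_{j+1},\dots,S^*_m)$, and let $Q_j$ be the coset of the ongoing $j$-run. Then $Q_0\subseteq\dots\subseteq Q_m$, and every current hub of level $j$ satisfies $y-u\,w(\sigma^*)\in Q_j$.

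A step $e$ of $W$ inherits arcs and a type $\sigma(e)$ from the label of its edge. It changes $u$ by a sign $s(e)=\pm1$, and it changes $y$ by $s(e)\,w(\sigma(e))$.

**Crossings.** Cut $W$ at all hubs of level at most $j$. The arcs $\alpha_1,\dots,\alpha_j$ are constant on each piece, because hubs of higher level record them. A piece between two hubs of level at most $j$ is a *$j$-crossing* if the positions of its ends differ, necessarily by $r_j$. Otherwise it is a *loop*.

For $j<m$, a $j$-crossing contains exactly two $(j+1)$-crossings, both in its own direction. Repeating this down to level $m$ selects $r_j$ steps, the *core* of the crossing. Let $\beta(e)$ be the least $j$ such that $e$ lies in the core of a $j$-crossing. The steps with $\beta(e)\le j$ are then exactly those in the cores of $j$-crossings.

Let $f$ be a function of the type that depends only on $S_1,\dots,S_j$. Summing piece by piece shows that, on any subwalk between two hubs of level at most $j$,
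$$\sum_e s(e)f(\sigma(e))=\sum_{e:\ \beta(e)\le j}s(e)f(\sigma(e)). \tag{6}$$

**Reversals.** Let $n_j$ be the number of $j$-crossings, and let $\rho_j$ be the number of changes of direction between consecutive ones. Put $n_0=\rho_0=0$.

After deleting at most one crossing at each end, we can group the $j$-crossings into consecutive pairs that start at multiples of $r_{j-1}$. A pair either forms a $(j-1)$-crossing or has opposite directions. Deleting an opposite pair removes at most two changes of direction, and deleting an end removes at most one. Hence $\rho_j\le\rho_{j-1}+n_j-2n_{j-1}$. Multiplying by $r_j$ and summing gives
$$\sum_j r_j\rho_j\le2n_m\le2R. \tag{7}$$

**Separation.** A subwalk between two distinct current hubs of level $j$ contains a $j$-crossing. Suppose that it does not. Then it consists of loops, so its ends agree in everything except possibly their values $y$ and $y'$. Since both ends are current, $y'-y\in H_j$.

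There is a linear map $\pi$ with
$$\pi w(S_1,\dots,S_m)=w(S_1,\dots,S_j,S^*_{j+1},\dots,S^*_m).$$
Indeed, coordinate $(h,i,l)$ of the right side is a fixed sign times coordinate $(h,\min\{i,j\},\min\{l,j\})$ of $w(S_1,\dots,S_m)$. The map $\pi$ fixes the generators of $H_j$. By (6),
$$y'-y=\pi(y'-y)=\sum_e s(e)\,\pi w(\sigma(e))=0,$$
a contradiction.

So the current hubs of level $j$ on $W$ have weight at most $(1+n_j)r_j\le2R$. This proves the first bound.

**Conservation.** Write $\Psi_{i,l}(e)=\Psi_{i,l}(\sigma(e),\sigma^*)$. We claim that for $i<l$, every subwalk between two current hubs of levels less than $l$ satisfies
$$\sum_{e:\ \beta(e)\le l}s(e)\big(\Psi_{i,l-1}(e)-\Psi_{i,l}(e)\big)=0. \tag{8}$$
Both ends have $y-u\,w(\sigma^*)\in Q_{l-1}$, so $\sum_e s(e)\big(w(\sigma(e))-w(\sigma^*)\big)\in H_{l-1}$. The integer $E\big(\Psi_{i,l-1}(\sigma,\sigma^*)-\Psi_{i,l}(\sigma,\sigma^*)\big)$ is a linear function of $w(\sigma)$, and it vanishes when $S_l=S^*_l$. Modulo $p$, this function therefore vanishes on $H_{l-1}$ and on $w(\sigma^*)$. So its signed sum over all steps of the subwalk is divisible by $p$. The sum has absolute value at most $2ER<p$, and hence it is zero. Now (6) gives (8).

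**Charging the stale hubs.** A *mark* is the first visit of $W$ to a stale hub, and it has the level and weight of that hub. The *gap* of a mark of level $j$ is the subwalk leading to it from the previous mark of level at most $j$. We also call $j$ the level of the gap.

At most one mark per level has no gap, and these marks weigh at most $R$ in total. Every gap of level $j$ contains a $j$-crossing. If both of its ends have level $j$, this is the separation property, and otherwise their positions differ.

Call a gap of level $j$ *good* if all its $j$-crossings have the same direction. Gaps of one level share no steps. By (7), the marks whose gaps are not good therefore weigh at most $2R$.

A gap of level $j$ has no mark of level at most $j$ in its interior. So two distinct gaps either share no step, or the one of higher level lies inside the other. The good gaps thus form a forest under inclusion. Its roots share no steps, and a root of level $j$ has at least $r_j$ steps. The marks of the roots therefore weigh at most $R$.

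Let $G$ be a good gap of level $i$. For a step $e$ of $G$, let $\kappa(e)$ be the level of the child of $G$ containing $e$, or $m$ if there is no such child. Say that $G$ *owns* $e$ if $i<\beta(e)\le\kappa(e)$. A descendant of $G$ can own $e$ only if $\beta(e)>\kappa(e)$, so each step has at most one owner. We show that the marks of the children of $G$ weigh at most five times the number of steps that $G$ owns.

For $l>i$, remove from $G$ its children of level less than $l$. The remaining steps are those with $\kappa(e)\ge l$, and they form subwalks between marks of levels less than $l$. Apply (8) to these subwalks, and sum over $l=i+1,\dots,m$. For each step the sum telescopes, and we get
$$\sum_{e\in G:\ \beta(e)\le i}s(e)\big(1-\Psi_{i,\kappa(e)}(e)\big)+\sum_{e\text{ owned by }G}s(e)\big(\Psi_{i,\beta(e)-1}(e)-\Psi_{i,\kappa(e)}(e)\big)=0 .$$
Since $G$ is good, all steps in the first sum have the same sign. Hence
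$$\sum_{e\in G:\ \beta(e)\le i}\big(1-\Psi_{i,\kappa(e)}(e)\big)\le2\cdot\#\{\text{steps owned by }G\}, \tag{9}$$
and every term on the left is nonnegative.

Take a child of level $j$, and let $z$ be the option of its marked hub. The ends of $G$ are current hubs of level less than $j$, so $q_j$ is the value of the ongoing epoch. The marked hub is stale, and therefore $z\notin S_j^*$.

The last $j$-crossing of the child is followed only by loops, so its arc $\alpha_j$ also has option $z$. Thus $S_j\ne S^*_j$ on this crossing. Each of the $r_j$ steps in its core has $\beta(e)\le j=\kappa(e)$. If $\beta(e)>i$, then $G$ owns the step. Otherwise, by (5), the step contributes at least $1/2$ to the left side of (9). Summing over the children gives the claimed factor $1+4=5$.

So the marks of all good gaps other than roots weigh at most $5R$. The total weight of the stale hubs on $W$ is at most $R+2R+R+5R=9R$. ∎

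## 5. CONCLUSIONS

For $2^{(\log k)^{4/5}}\le A\le k$, the benefit of a larger buffer in general metric spaces is now determined up to a constant factor, and randomization gains at most a constant factor. Below this range our bounds do not match. For constant $A\ge40$ they place the optimal ratio between $\Omega((\log k)^{1/5})$ and $O(\log k)$, and Theorem 1 does not cover equal buffer sizes.

The exponent $4/5$ comes from the size $p^D=2^{O(m^5)}$ of the group of offsets. A smaller group with the same separation and conservation properties would widen the range in which the algorithm is known to be optimal. It remains open whether the ratio $\log k/\log A$ stays optimal all the way down to constant $A$.
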